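# LazyStableHash – Nearly Tight Bounds for SimHash and Stable-Projection Signatures Under Ideal Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProbMinHash computes $m$ independent signature components of a set with $n$ weighted elements in time nearly linear in $n+m$. Signatures based on dense random projections, such as SimHash for the cosine similarity, take $O(nm)$ time. We determine up to logarithmic factors how much of this cost can be avoided without changing their joint distribution, assuming an ideal hash function with outputs of logarithmic length. For the signs of $\alpha$-stable projections, with fixed $0<\alpha\le2$, the cost for a weight vector $x$ is
$$n+m\left(\|x\|_{\alpha/(1+\alpha)}\big/\|x\|_\alpha\right)^{2\alpha/(2+\alpha)}.$$
One algorithm attains this bound for all $x$, using unit-cost real functions and failing with inverse polynomial probability. The lower bound holds for each choice of weights separately, in a polynomially large universe. It applies to every algorithm of polynomial cost whose outputs on a polynomially long list of inputs are within total variation distance $1/2$ of the correct ones. Thus the $nm$ barrier is real for SimHash on binary vectors, whereas Zipf weights cost $n+m\sqrt n$ and sign Cauchy projections cost $n+mn^{2/3}$ in the worst case. We also obtain matching bounds for stable bucket hashing when the input norm is between one and polynomially many bucket widths.

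## 1 Introduction

Locality-sensitive hashing represents an object by a signature whose components agree more often for similar objects. The usual analyses of similarity estimators and search indexes assume that these components are independent. A faster algorithm inherits all such analyses if it preserves the joint distribution of the signatures.

For MinHash [2] and its weighted version P-MinHash [3], Ertl [1] obtained such drop-in replacements by generating the hash values of each element in sorted order and discarding those that can no longer matter. This lowers the cost from $O(nm)$ to $O(n+m\log^2m)$ for randomly ordered input. He observed that the established algorithms for the cosine similarity remain at $O(nm)$, and suggested carrying the approach over to other metrics. We determine how far this is possible for signatures based on stable random projections.

### 1.1 Stable Projections

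Fix $\alpha\in(0,2]$. Throughout, $c$, $C$ and the constants in asymptotic notation are positive and depend only on $\alpha$. Let $\xi$ have characteristic function $e^{-|t|^\alpha}$, density $f$ and distribution function $\Phi$. It is Gaussian for $\alpha=2$ and Cauchy for $\alpha=1$. The density is bounded, continuous, positive, symmetric and unimodal, and [8]
$$c(1+|t|)^{-1-\alpha}\le f(t)\le C(1+|t|)^{-1-\alpha}\qquad(\alpha<2).\tag{1}$$

Take independent copies $X_{d,k}$ of $\xi$, one for each element $d$ of the universe and each $k\in\{1,\dots,m\}$. The projections of a vector $x$ with $n\ge1$ nonzero entries are
$$S_k(x)=\sum_d x_dX_{d,k}.$$
Each is distributed as $\|x\|_\alpha\,\xi$. We consider two signatures $z(x)=(z_1(x),\dots,z_m(x))$, each with a *resolution* $\rho$.

- **Sign signature.** Here $z_k=\mathbb 1(S_k\ge0)$ and $\rho:=\|x\|_\alpha$. For $\alpha=2$ this is SimHash [4]. For $\alpha=1$ it is the sign Cauchy projection used for the $\chi^2$ similarity [5].
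- **Bucket signature.** Here $z_k=\lfloor S_k/r+b_k\rfloor$ and $\rho:=r$. This is the hash family of Datar et al. [6] for the $\ell_\alpha$ distance. It also gives Indyk's sketch [7] to precision $r$. The width $r$ and the offsets $b_k\in[0,1)$ are arbitrary, fixed and known. For this signature we always assume $\|x\|_\alpha\ge r$.

### 1.2 Related Work

Nearly linear algorithms are known for several minimum-based signatures [1], [9], [10], [11]. They exploit the fact that a single hash value determines a component. A sum has no such property.

The established fast projection methods change the distribution of the matrix. They use structured transforms [12] or sparse matrices [13], [14]. Recent structured constructions have exactly Gaussian rows, but the rows are dependent [15], [16]. Trapdoored matrices [17] aim at computational indistinguishability, which is a weaker requirement than the statistical one studied here. To our knowledge, neither a worst-case polynomial improvement over $nm$ that preserves the joint distribution nor a matching lower bound was known for these signatures.

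Several ingredients come from earlier work. Generating the influential entries of each element first is the principle of [1]. The dominance of a few terms in a stable sum underlies the LePage series [18]. We generate entries by the top-down construction of Maddison et al. [19]. Stopping a linear threshold evaluation early appears, for example, in [20].

For the lower bound, we learn frequently used hash addresses as in Impagliazzo and Rudich [21] and Barak and Mahmoody [22]. The combination of conditional independence and anti-concentration follows Woodruff and Zhang [23]. Charging a player for the information it receives, as well as the information it sends, follows Braverman et al. [24].

### 1.3 Our Contributions

An *ideal hash function* $F$ assigns an independent uniform $w$-bit word to every bit string, called an *address*. An algorithm is deterministic apart from its calls to $F$. It may begin with a *set-up phase* that ignores the input, and it processes each input separately. Addresses may be chosen adaptively and may depend on the whole input.

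For running times we charge unit cost for a call, a real arithmetic operation, and an evaluation of $\exp$, $\log$, rounding or $\Phi^{-1}$. The lower bound allows unlimited computation between calls.

Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the absolute values of the nonzero entries of $x$. Define
$$\gamma:=\frac{2\alpha}{2+\alpha},\qquad \kappa(x):=\max\left\{1,\ \max_{j\le n}\ j\cdot\min\left\{1,\left(\frac{\sqrt j\,x_{(j)}}{\rho}\right)^{\gamma}\right\}\right\}.\tag{2}$$
We will often use the identity $1/\gamma=1/\alpha+1/2$. The next two theorems hold for both signatures.

**Theorem 1.** *There is a coupling of $F$ and $X$, not depending on $x$ or $\delta$, with the following property. Let $0<\delta\le1/2$ and $w\ge C\log(2nm\|x\|_\alpha/(\rho\delta))$. Then LazyStableHash returns $z(x)$ with probability at least $1-\delta$, in expected time*
$$O\big((n+m\kappa(x))\log^3(2nm/\delta)\big).$$

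In particular, its outputs on any $K$ such inputs are jointly within total variation distance $K\delta$ of the correct signatures.

A *copy* of $x$ is a vector with the same nonzero values placed on other elements.

**Theorem 2.** *Fix $x$ and an integer $\Lambda\ge\max\{2,n,m,w,\|x\|_\alpha/\rho\}$. If the universe has at least $\Lambda^C$ elements, there is a list $\mathcal L$ of at most $\Lambda^C$ inputs, consisting of copies of $x$ and vectors with two nonzero entries, for which the following holds.*

*Suppose an algorithm makes at most $\Lambda$ calls in expectation on each input in $\mathcal L$, including set-up. Suppose also that its outputs on $\mathcal L$ are jointly within total variation distance $1/2$ of $(z(y))_{y\in\mathcal L}$. Then, on some copy of $x$, its expected number $T$ of calls after set-up satisfies*
$$n+m+T\ \ge\ \frac{c\,m\,\kappa(x)}{w+\log\Lambda}.\tag{3}$$

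The terms $n$ and $m$ account for reading the input and writing the output. If $\Lambda$ is polynomial in $nm$ and $w$ is a sufficiently large multiple of $\log\Lambda$, the theorems match up to logarithmic factors. This remains true for competing algorithms tailored to the particular weights of $x$.

For sign signatures, $\kappa$ has a simpler form. Since $\sqrt j\,x_{(j)}\le\|x\|_2\le\|x\|_\alpha$, the minimum in (2) is attained by its second argument. Put $\beta=\alpha/(1+\alpha)$, so that $1/\beta=1/\gamma+1/2$. The quantity $W=\max_jj^{1/\beta}x_{(j)}$ satisfies $W\le\|x\|_\beta\le(1+\ln n)^{1/\beta}W$. Hence
$$\kappa(x)\le\left(\|x\|_\beta/\|x\|_\alpha\right)^\gamma\le(1+\ln n)^{3/2}\kappa(x).$$
The cost per SimHash bit is therefore governed by $\|x\|_{2/3}/\|x\|_2$. Moreover, $x_{(j)}\le j^{-1/\alpha}\|x\|_\alpha$ gives $\kappa\le n^\gamma$, with equality for equal weights. The table lists some consequences, omitting logarithmic factors.

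| Signature | Weights | Optimal cost |
|---|---|---|
| SimHash | equal | $nm$ |
| SimHash | $x_{(j)}=1/j$ | $n+m\sqrt n$ |
| SimHash | $x_{(j)}=j^{-3/2}$ | $n+m$ |
| Sign Cauchy | equal | $n+mn^{2/3}$ |
| Sign, general $\alpha$ | equal | $n+mn^{2\alpha/(2+\alpha)}$ |
| Bucket, $1\le\lVert x\rVert_\alpha/r\le\mathrm{poly}(nm)$ | equal | $n+m\min\{n,(n\lVert x\rVert_\alpha/r)^\gamma\}$ |

For $\alpha=2$ the barrier is a property of the angular similarity itself.

**Corollary 3.** *Let $x$ be rational, let $\Lambda\ge\max\{2,n,m,w\}$ be an integer, and let $N\ge\Lambda^C$. Consider any algorithm that computes $m$ mutually independent random functions $h_1,\dots,h_m$ on $\mathbb Q^N\setminus\{0\}$ with*
$$\Pr(h_k(y)=h_k(y'))=1-\angle(y,y')/\pi\qquad\text{for all }y,y',k.$$
*If it makes at most $\Lambda$ calls in expectation on every input with at most $\max\{n,2\}$ nonzero entries, then (3) holds on some copy of $x$, with the value of $\kappa$ for SimHash. For binary $x$ this value is $n$.*

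## 2 Methodology

A rough approximation of $S_k$ determines $z_k$ unless $S_k$ is near a point where the output changes. We therefore let each element report its large entries first. Each component then requests further entries until its value is settled.

Let $B_k$ be the set of points where the output changes. Thus $B_k=\{0\}$ for the sign signature and $B_k=r(\mathbb Z-b_k)$ for the bucket signature.

**Lemma 4.** *For all $s>0$,*
$$\Pr(\operatorname{dist}(S_k,B_k)\le s)\le Cs/\rho,\qquad \Pr(S_k\in B_k+[0,s))\ge c\min\{1,s/\rho\}.$$

*Proof.* For the sign signature, $S_k/\rho$ has density $f$, which gives both bounds.

For the bucket signature, put $h=r/\|x\|_\alpha\le1$. The density of $S_k/r$ modulo $1$ at $v$ is $\sum_{\ell\in\mathbb Z}hf(h(v+\ell))$. By unimodality this is at most $1+2f(0)$. It is at least $f(1)$, because at least $1/h$ of the arguments lie in $[-1,1]$. ∎

In Sections 2.1 and 2.2 we let hash calls return uniform real numbers. Section 2.3 removes this simplification.

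### 2.1 Entry Generation

Put $q(u)=\Phi^{-1}(1-u/2)$, so that $\Pr(|\xi|>q(u))=u$ and $q(u)\le Cu^{-1/\alpha}$. We set
$$X_{d,k}=\sigma_{d,k}\,q(U_{d,k}),\qquad U_{d,k}=1-e^{-E_{d,k}}.$$
The signs $\sigma_{d,k}$ are obtained by hashing $(d,k)$. The $E_{d,k}$ are independent standard exponential variables, generated as follows [19].

Take a balanced binary tree with leaves $1,\dots,m$. Each node carries the value and position of the minimum below it. The root has an exponential value of rate $m$ and a uniform position. If a node has value $v$, the child containing its position inherits both value and position. The other child, with $\ell$ leaves, receives $v$ plus an independent exponential variable of rate $\ell$, and a uniform position among its leaves. By memorylessness, the leaf values are independent standard exponentials.

The random numbers at a node are obtained by hashing $d$ together with that node, so the tree is never stored. It supports two operations.

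- A single pair $(U_{d,k},X_{d,k})$ is found in $O(\log 2m)$ time by descending to leaf $k$.
- All $k$ with $U_{d,k}\le a$ are listed in expected time $O((1+am)\log 2m)$ by a depth-first search that abandons nodes whose value is too large.

### 2.2 LazyStableHash

Number the elements of the input so that $|x_1|\ge\dots\ge|x_n|$. For a sufficiently large constant $C_1$, define
$$\lambda=\ln(4nm/\delta),\qquad a_i=\min\{1,\kappa/i\},\qquad \tau_i=C_1\lambda\rho\kappa/i.$$

**Algorithm 1: LazyStableHash.**

```
sort the input and compute ρ and κ
(P_1, ..., P_m) ← (0, ..., 0)
for i ← 1 to n
    for all k with U_{i,k} ≤ a_i
        P_k ← P_k + x_i · X_{i,k}
for k ← 1 to m
    for i ← ⌊κ⌋ + 1 to n
        if dist(P_k, B_k) > 2τ_i then break
        if U_{i,k} > a_i then P_k ← P_k + x_i · X_{i,k}
    z_k ← sign bit or bucket number of P_k
```

When the stop condition is tested for $(i,k)$, the missing part $S_k-P_k$ equals
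$$V_{i,k}:=\sum_{j\ge i}x_jX_{j,k}\,\mathbb 1(U_{j,k}>a_j).$$
We claim that
$$\Pr(|V_{i,k}|>\tau_i)\le2e^{-\lambda}=\frac{\delta}{2nm}\qquad\text{for }i>\kappa.\tag{4}$$

For $j>\kappa$, definition (2) gives $|x_j|\le\rho j^{-1/2}a_j^{1/\gamma}$. The terms of $V_{i,k}$ are independent and symmetric. If $\alpha<2$, the $j$-th term is bounded in absolute value by
$$C|x_j|a_j^{-1/\alpha}\le C\rho\sqrt\kappa/j\le C\rho\kappa/i,$$
and its variance is
$$x_j^2\int_{a_j}^1q(u)^2\,du\le Cx_j^2a_j^{1-2/\alpha}\le C\rho^2\kappa^2/j^3.$$
The variances sum to at most $C(\rho\kappa/i)^2$, so Bernstein's inequality proves (4).

If $\alpha=2$, the moment generating function of the $j$-th term is at most that of the Gaussian variable $x_j\xi$. Since $\sum_{j\ge i}x_j^2\le C(\rho\kappa/i)^2$, we again obtain (4).

By a union bound, with probability at least $1-\delta/2$ we have $|V_{i,k}|\le\tau_i$ for all $i>\kappa$ and all $k$. In that case no point of $B_k$ lies between $P_k$ and $S_k$ at an early stop, and the whole output is correct.

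The first loop lists $m\sum_ia_i=O(m\kappa\log 2n)$ entries in expectation. The second loop accesses entry $(i,k)$ only if $|V_{i,k}|>\tau_i$ or $\operatorname{dist}(S_k,B_k)\le3\tau_i$. By (4) and Lemma 4, this has probability at most
$$\frac{\delta}{2nm}+\frac{C\lambda\kappa}{i}.$$
The expected number of accesses is thus $O(m\kappa\lambda\log 2n)$. Including sorting and tree operations gives the time bound of Theorem 1.

For $\alpha=2$ the proof also works with $a_i=0$ for $i>\kappa$. The tree is then unnecessary, and the algorithm can be applied to any existing SimHash matrix that allows random access.

### 2.3 Finite Precision

Regard each $w$-bit word as the leading bits of a uniform real number. This defines the coupling in Theorem 1. The algorithm uses the midpoint of the corresponding dyadic interval. Let $\varepsilon$ be a sufficiently large constant power of $\rho\delta/(2nm\|x\|_\alpha)$.

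The rows in the support of $x$ depend on $O(nm)$ uniform numbers. Except with probability $O(nm^2\varepsilon)$, both of the following hold:

- Each number is at least $\varepsilon$ away from $0$, from $1$, and from every point where a position or sign chosen by it changes.
- Each $U_{i,k}$ is at least $\varepsilon$ away from $0$ and $a_i$.

By (1), or by the Gaussian tail estimate, $|q'(u)|=1/(2f(q(u)))\le Cu^{-C}$. Hence for $w\ge C\log(1/\varepsilon)$, rounding changes no position, no sign and no comparison with $a_i$. It changes each partial sum by at most $\varepsilon\rho\le\tau_n$.

The factor $2$ in the stop condition absorbs this error. A component that is summed completely can be wrong only if $\operatorname{dist}(S_k,B_k)\le\varepsilon\rho$, which has probability $O(\varepsilon)$. The additional failure probability is therefore at most $\delta/2$.

In the time analysis, $3\tau_i$ becomes $4\tau_i$. The exceptional event contributes $O(1)$ to the expected time, because the worst-case time is $O(nm\log 2nm)$. This completes the proof of Theorem 1. ∎

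## 3 Optimality

We first prove a lower bound when each row of $X$ belongs to a separate player. When $S_k$ is close to a boundary, most of the relevant players must reveal something about their $k$-th entry. A player who does so routinely sends much information. A player who does so only when needed must be told when that is. These two costs correspond to the two loops of Algorithm 1. We then show that every algorithm covered by Theorem 2 can be simulated by separate players.

### 3.1 Shifting a Sum

**Lemma 5.** *Let $S$ be a sum of independent real random variables, and let $0<a\le1/4$ and $\Delta>0$. Suppose that $\ell\ge2048/a$ of the summands $Z$ satisfy*
$$\Pr(Z\ge0)\ge1/4,\qquad\Pr(Z\le-\Delta)\ge a/2.$$
*Then for every $u$,*
$$\Pr\left(S<u+\tfrac1{12}\Delta\sqrt{\ell a}\right)\le4\sqrt{\Pr(S<u)}+2e^{-\ell/64}.$$

*Proof.* The law of each of these $\ell$ summands can be written as
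$$\tfrac14\big((1-a)\mu^++a\mu^-\big)+\tfrac34\mu.$$
Here $\mu^+$ and $\mu^-$ are its conditional laws on $[0,\infty)$ and $(-\infty,-\Delta]$, and $\mu$ is a probability measure. Call a summand *active* if it is drawn from the first part. By Hoeffding's inequality, the number $\nu$ of active summands is at least $\ell/8$, except with probability $e^{-\ell/32}$.

Condition on an active set with $\nu\ge\ell/8$ and on the values of all other summands. Condition also on two candidate values for each active summand, one from $\mu^+$ and one from $\mu^-$. Then $S=S(W)$, where $W$ is the set of active summands that take their lower candidate. Each belongs to $W$ independently with probability $a$. Adding one summand to $W$ lowers $S$ by at least $\Delta$.

Put $h=\sqrt{a/\nu}$. Form $W'$ from $W$ by adding each missing active summand independently with probability $h/(1-a)$. The inclusion probability in $W'$ is $a+h$. The likelihood ratio of the law of $W'$ to that of $W$ has second moment
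$$\left(1+\frac{h^2}{a(1-a)}\right)^\nu\le e^{4/3}<4.$$
By the Cauchy–Schwarz inequality, $\Pr(S(W')<u)\le2\sqrt{\Pr(S(W)<u)}$.

We have $|W|\le\nu/2$ except with probability $e^{-\nu/8}\le e^{-\ell/64}$. Given such a $W$, the number of added summands is binomial with mean at least $\sqrt{\nu a}/2\ge8$. By Chebyshev's inequality, it is at least $\sqrt{\nu a}/4\ge\sqrt{\ell a}/12$ with probability at least $1/2$. Consequently
$$\Pr\left(S(W)<u+\tfrac1{12}\Delta\sqrt{\ell a}\right)\le2\Pr(S(W')<u)+e^{-\ell/64}.$$
Averaging over the conditioning and applying Jensen's inequality finishes the proof. ∎

### 3.2 Information per Element

We write $H$ for entropy and $I$ for mutual information. The relative entropy between Bernoulli laws is denoted by $\mathrm{kl}(\cdot\|\cdot)$.

**Proposition 6.** *Let $X_1,\dots,X_n\in\mathbb R^m$ be the rows of $X$ in the support of $x$. Let $\Pi$ be a discrete random variable, and let $\Pi_1,\dots,\Pi_n$ and a signature $\hat z$ be functions of $\Pi$. Assume that*

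1. *given $\Pi$, the rows are independent, and the conditional law of $X_i$ depends only on $\Pi_i$;*
2. *$\Pr(\hat z\ne z(x))\le n^{-4}$.*

*If $\kappa\ge C_2\ln(2n)$ for a sufficiently large constant $C_2$, then $\sum_iH(\Pi_i)\ge cm\kappa$.*

*Proof.* By symmetry we may assume $x_1\ge\dots\ge x_n>0$. Let $j$ attain the maximum in (2), and put $y=\kappa/j\le1$. Then $\sqrt j\,x_j/\rho\ge y^{1/\gamma}$.

Set $a=y/4$ if $\alpha<2$, and $a=1/4$ if $\alpha=2$. Define $t$, $\ell$ and $s$ by
$$\Pr(\xi\le-t)=a,\qquad \ell=\lceil j/8\rceil,\qquad s=\tfrac1{12}tx_j\sqrt{\ell a}.$$
Note that $\ell a\ge\kappa/32\ge2048$. If $\alpha<2$, then (1) gives $t\ge ca^{-1/\alpha}$, and so
$$s/\rho\ge c\,y^{-1/\alpha+1/2+1/\gamma}=cy.$$
The same bound holds for $\alpha=2$, where $t$ is constant and $\gamma=1$.

Fix a component $k$, and let $\mathcal C$ be the event $S_k\in B_k+[0,s)$. Lemma 4 yields
$$\Pr(\mathcal C)\ge cy\ge c\kappa/n.\tag{5}$$

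Call a player $i\le j$ *exposed* if
$$\Pr(X_{i,k}\ge0\mid\Pi)<1/4\quad\text{or}\quad\Pr(X_{i,k}\le-t\mid\Pi)<a/2.$$
By the first assumption, this event is determined by $\Pi_i$. Let $\mathcal M$ be the event that at least $\ell$ of the first $j$ players are not exposed.

Let $u=u(\Pi)\in[-\infty,\infty)$ be the left endpoint of the interval represented by $\hat z_k$. If $S_k<u$, the output is wrong. If the output is correct and $\mathcal C$ occurs, then $S_k<u+s$. For each value of $\Pi$ in $\mathcal M$, apply Lemma 5 conditionally on $\Pi$, with $\Delta=tx_j$. By Jensen's inequality,
$$\Pr(\mathcal C\cap\mathcal M)\le n^{-4}+4n^{-2}+2e^{-j/512}\le7n^{-2}\le\tfrac18\Pr(\mathcal C).$$
The last two steps use $j\ge\kappa\ge C_2\ln(2n)$ and (5).

Outside $\mathcal M$, at least $7j/8$ players are exposed. The expected number of exposed players given $\mathcal C$ is therefore at least $49j/64>3j/4$. It follows that at least $j/2$ players satisfy
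$$\Pr(i\text{ is exposed}\mid\mathcal C)\ge1/2.$$
Fix such a player, and let $X_{\cdot,k}$ denote column $k$. There are two cases.

Suppose first that $\Pr(i\text{ is exposed})\ge1/4$. Mutual information is the expected relative entropy of the conditional law from the prior. Hence
$$I(\Pi_i;X_{\cdot,k})\ge I(\Pi_i;X_{i,k})\ge\tfrac14\min\left\{\mathrm{kl}(\tfrac14\|\tfrac12),\ \mathrm{kl}(\tfrac a2\|a)\right\}\ge cy.$$

Suppose instead that $\Pr(i\text{ is exposed})<1/4$. The event $\mathcal C$ is determined by column $k$, so data processing and (5) give
$$I(\Pi_i;X_{\cdot,k})\ge I\big(\mathbb 1(i\text{ is exposed});\mathbb 1(\mathcal C)\big)\ge\Pr(\mathcal C)\,\mathrm{kl}(\tfrac12\|\tfrac14)\ge cy.$$

Thus $\sum_iI(\Pi_i;X_{\cdot,k})\ge cjy=c\kappa$ for every $k$. Since the columns are independent, $H(\Pi_i)\ge\sum_kI(\Pi_i;X_{\cdot,k})$. Summing over $i$ proves the claim. ∎

### 3.3 Removing the Shared Hash Function

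We now prove Theorem 2. The algorithm need not contain a matrix, and its calls need not belong to individual elements. We recover both structures from its outputs.

Put $\varepsilon=\Lambda^{-5}/66$. We choose parameters $G,R,L,\theta,\eta,M$ in this order. They do not depend on the algorithm, and they and their reciprocals are at most $\Lambda^C$.

**Step 1: discretization.** Divide the real line into $G$ intervals of equal probability under $\xi$. Let $Y_{d,k}=\lfloor G\Phi(X_{d,k})\rfloor$ be the index of the interval containing $X_{d,k}$. The rows $Y_d$ are independent and uniform on $\{0,\dots,G-1\}^m$.

Let $g(Y_1,\dots,Y_n)$ be the signature of $x$ computed after replacing each entry by a fixed point of its interval. For $K\ge1$, at most $2K^2+2$ intervals longer than $1/K$ meet $[-K,K]$. An entry therefore moves by more than $1/K$ with probability at most $CK^{-\alpha}+(2K^2+2)/G$. If no entry does, each $S_k$ moves by at most $n\|x\|_\alpha/K\le\Lambda^2\rho/K$. By Lemma 4, we can choose first $K$ and then $G$ so that
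$$\Pr\big(g(Y_1,\dots,Y_n)\ne z(x)\big)\le\varepsilon.\tag{6}$$

**Step 2: the list.** Take $R$ *reference* elements and the *ordinary* elements $\{1,\dots,n\}\times\mathbb Z_M$, where $M\ge n$ is prime. Each pair $A=(v,v')\in\mathbb Z_M^2$ defines elements $d_i=(i,v+iv')$ and a copy $x_A=\sum_ix_ie_{d_i}$ of $x$. For uniform $A$, each $d_i$ is uniform in $\{i\}\times\mathbb Z_M$, and the $d_i$ are pairwise independent.

The list $\mathcal L$ contains all $x_A$, and one *probe* for each ordinary element $d$ and reference element $d'$. The probe is $e_d-e_{d'}$ for the sign signature and $rR(e_d-e_{d'})$ for the bucket signature. We prove (3) with $T$ averaged over $A$.

The correct $k$-th component of a probe tells us whether $X_{d',k}\le X_{d,k}+\zeta$, where $\zeta=0$ or $\zeta=b_k/R$, respectively. Consider the fraction of reference elements for which this holds. By Chebyshev's inequality, it is within $CR^{-1/3}$ of $\Phi(X_{d,k})$, except with probability $R^{-1/3}$. Since $\Phi(X_{d,k})$ is uniform, rounding these fractions recovers $Y_d$ except with probability $CmGR^{-1/3}$. Choose $R$ so that this is at most $\varepsilon$.

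Let $\mathcal D_d$ be the procedure that runs the given algorithm on the probes of $d$ and applies this rounding. Call its output $\hat Y_d$. Let $\mathcal A_A$ be the run on $x_A$, with output $\hat z_A$. Each procedure caches its answers and is cut off, with a default output, if it needs more than $L=R\Lambda/\varepsilon$ calls. By Markov's inequality, each cut-off has probability at most $\varepsilon$.

By hypothesis, $F$ and $X$ can be coupled so that the following event $\mathcal G$ has probability at least $1/2$: the original algorithm returns $z(y)$ for every $y\in\mathcal L$. Write $\Pr^*$ and $\mathbb E^*$ for conditioning on $\mathcal G$. For every $d$ and $A$, the preceding bounds give
$${\Pr}^*(\hat Y_d\ne Y_d)\le4\varepsilon,\qquad {\Pr}^*\big(\hat z_A\ne g(\hat Y_{d_1},\dots,\hat Y_{d_n})\big)\le8n\varepsilon.\tag{7}$$

**Step 3: fixing frequent addresses.** The *experiment* $\mathcal E_A$ runs $\mathcal A_A,\mathcal D_{d_1},\dots,\mathcal D_{d_n}$. It makes at most $L'=(n+1)L$ calls. Put
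$$\theta=\frac{\varepsilon}{nL^2},\qquad\eta=\frac{\varepsilon^2}{n^4L^5}.$$

We construct a table $\Gamma$ of addresses and values, starting with the calls of the set-up phase. Suppose some address outside $\Gamma$ is read by $\mathcal E_A$ with probability at least $\eta$, for uniform $A$ and for $F$ conditioned on $\Gamma$. Then we read the first such address, add it to $\Gamma$, and repeat.

Each added address contributes at least $\eta$ to the expected number of addresses read by $\mathcal E_A$. So at most $L'/\eta$ addresses are added in expectation. The sequence of values is a prefix-free description of $\Gamma$, whence
$$H(\Gamma)\le w(\Lambda+L'/\eta).$$
This bound does not depend on $M$. Choose $M\ge(w(\Lambda+L'/\eta)+1)/\varepsilon^2$. Given $\Gamma$, the function $F$ is a uniformly random extension of $\Gamma$.

We need the following observation. For each $A$, let $\mathcal B_A$ be an event determined by $\Gamma$ and the answers seen by $\mathcal E_A$. Put $\phi=M^{-2}\sum_A\mathbb 1(\mathcal B_A)$. Run two experiments with independent uniform $A,A'$ on independent extensions of $\Gamma$. They read a common address outside $\Gamma$ with probability at most $L'\eta\le\varepsilon^2$. Until this happens, they can be coupled with two experiments on one common extension. Thus $\operatorname{Var}(\phi\mid\Gamma)\le\varepsilon^2$. Since $\Pr(\mathcal G)\ge1/2$, we obtain
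$$\mathbb E^*\big[\mathbb E(\phi\mid\Gamma)\big]\le\mathbb E^*\phi+2\varepsilon.\tag{8}$$

From now on, *on average* means that $A$ is uniform and that $\Gamma$ is drawn independently from its law under $\Pr^*$. Probabilities given $\Gamma$ always refer to a uniform extension, without conditioning on $\mathcal G$. By (7) and (8),
$$\Pr\big(\hat z_A\ne g(\hat Y_{d_1},\dots,\hat Y_{d_n})\mid\Gamma\big)\le10n\varepsilon\quad\text{on average}.\tag{9}$$

Let $D(d,\Gamma)$ be the total variation distance between the law of $\hat Y_d$ given $\Gamma$ and the uniform law. We claim that for each $i$,
$$D(d_i,\Gamma)\le8\varepsilon\quad\text{on average}.\tag{10}$$

Choose a set $W_{d,\Gamma}$ on which the first law exceeds the uniform law by exactly $D(d,\Gamma)$. Apply (8) to the events $\hat Y_{d_i}\in W_{d_i,\Gamma}$, and then use (7). This shows that the average of $\Pr(\hat Y_{d_i}\in W_{d_i,\Gamma}\mid\Gamma)$ exceeds the average of $\Pr^*(Y_{d_i}\in W_{d_i,\Gamma})$ by at most $6\varepsilon$.

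Because the rows $Y_d$ are independent,
$$\sum_{d\in\{i\}\times\mathbb Z_M}I\big(Y_d;\Gamma,\mathbb 1(\mathcal G)\big)\le H(\Gamma)+1\le M\varepsilon^2.$$
By Pinsker's inequality, the joint law of $Y_d$ and $(\Gamma,\mathbb 1(\mathcal G))$ is within $\varepsilon$ of the product of its marginals, averaged over these $d$. Hence the average of $\Pr^*(Y_{d_i}\in W_{d_i,\Gamma})$ exceeds the average uniform measure of $W_{d_i,\Gamma}$ by at most $2\varepsilon$. This proves (10).

**Step 4: separating the players.** Fix $\Gamma$ and $A$, and take independent uniform extensions $F_0,F_1,\dots,F_n$ of $\Gamma$. For $i\ge1$, let $Q_i$ be the set of addresses outside $\Gamma$ that $\mathcal D_{d_i}$ reads when run on $F_i$. Let $\chi$ be the probability that two of these sets intersect. The $d_i$ are pairwise independent, and no address outside $\Gamma$ is frequent. Therefore $\chi\le n^2L\eta$ on average.

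We simulate $\mathcal A_A$ as follows. Player $i$ keeps the list $\Pi_i$ of calls that it has answered, together with their values. Its *menu* consists of the addresses outside $\Gamma$ and $\Pi_i$ that $\mathcal D_{d_i}$ reads with probability at least $\theta$ on a uniform extension of $\Gamma\cup\Pi_i$. A menu has at most $L/\theta$ entries.

A call in $\Gamma$ is answered from the table. Any other call is answered from $F_i$ by the first player $i$ whose menu contains it. If there is no such player, it is answered from $F_0$. Let $\Pi$ be the complete history.

The routing of a call is determined by the preceding history. Fixing a history therefore just fixes certain values of each $F_i$. At every stage, the functions $F_i$ remain conditionally independent, and for $i\ge1$ the function $F_i$ is a uniform extension of $\Gamma\cup\Pi_i$.

After the simulation, run each $\mathcal D_{d_i}$ on $F_i$. Say that a *conflict* occurs if an address outside $\Gamma$ is read from two different functions. Until the first conflict, this process can be coupled exactly with $\mathcal E_A$ on a single extension of $\Gamma$.

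A conflict requires either that two of the $Q_i$ intersect, or that a simulated call answered by some $F_h$ lies in $Q_i$ for an $i\ne h$. Condition on the history before such a call.

- If the address is not on the menu of $i$, it lies in $Q_i$ with probability less than $\theta$.
- If it is on that menu, then $h\ge1$ and it is also on the menu of $h$. By conditional independence, its probability of lying in $Q_i$ is at most $1/\theta$ times its probability of lying in $Q_i\cap Q_h$.

Summing over calls and players bounds the conflict probability by $\chi+nL(\theta+\chi/\theta)$. By the choice of $\theta$ and $\eta$,
$$\Pr(\text{conflict})\le3\varepsilon/L\quad\text{on average}.\tag{11}$$

**Step 5: applying Proposition 6.** Independently for each $i$, couple $F_i$ with a row $X'_i$ of independent stable variables. By maximal coupling, we can arrange that the discretization of $X'_i$ equals the output of $\mathcal D_{d_i}$ on $F_i$, except with probability $D(d_i,\Gamma)$. These rows and the history $\Pi$ satisfy the first assumption of Proposition 6.

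By (6), (9), (10) and (11), the simulated output differs from the signature defined by $X'$ with probability at most
$$\varepsilon+10n\varepsilon+8n\varepsilon+3\varepsilon\le22n\varepsilon\quad\text{on average}.$$
The real run $\mathcal A_A$ makes on average at most $2T$ calls outside $\Gamma$, since $\Pr(\mathcal G)\ge1/2$ and $\Gamma$ contains the set-up. By (11), the simulation makes on average at most $2T+1$ such calls.

Markov's inequality now gives a fixed pair $(\Gamma,A)$ with error probability at most $66n\varepsilon\le n^{-4}$ and with at most $6T+3$ calls outside $\Gamma$ in expectation.

Each entry of $\Pi_i$ can be described by a continuation bit, its position in the current menu, and its $w$-bit value. The menu itself is determined by the earlier entries of $\Pi_i$. Thus
$$\sum_iH(\Pi_i)\le n+(6T+3)\big(w+\log_2(L/\theta)+2\big)\le C(n+T)(w+\log\Lambda).$$
If $\kappa\ge C_2\ln(2n)$, Proposition 6 gives (3). Otherwise $m\kappa\le Cm\log\Lambda$, and (3) holds because of the term $m$. This proves Theorem 2. ∎

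### 3.4 Angular Similarity

To prove Corollary 3, we show that its collision probabilities force each component to be a uniformly random hyperplane partition. This is an instance of the classical uniqueness of Crofton measures. We include the argument for completeness.

Let $h$ be one component. The indicator $\mathbb 1(h(y)\ne h(y'))$ satisfies the triangle inequality and has expectation $\angle(y,y')/\pi$. Whenever the triangle inequality for angles is an equality, the one for indicators must be an equality almost surely. This holds simultaneously for the countably many rational triples.

Almost surely, $h$ is constant on rays and $h(y)\ne h(-y)$ for all $y$. The triples $(y,v,-y)$ show that $h$ takes exactly two values. The triples $(y,y+y',y')$ show that each of its two classes is closed under positive rational combinations.

Let $P$ be one of the two classes, chosen by a fair coin. If $0$ were a convex combination of points of $P$, it would also be a rational one, which is impossible. Hence there is a unit vector $u$ with $\langle u,y\rangle\ge0$ on $P$. Since the other class is $-P$, the class $P$ contains every rational $y$ with $\langle u,y\rangle>0$. This determines $u$, and the law of $u$ is symmetric.

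If $\langle u,y\rangle=0$ for a rational $y\neq0$, then for some $i$ the function $h$ separates $y+te_i$ from $y-te_i$ for all small rational $t>0$. The angle between these vectors tends to zero, so this event has probability zero. Thus $u^\perp$ separates two rational vectors with probability $\angle(y,y')/\pi$.

By approximation, the same formula holds for real vectors that lie in $u^\perp$ with probability zero. By Fubini's theorem, almost all vectors have this property. Take $y$ standard Gaussian and $y'=y+tv$. As $t\downarrow0$, the separation probability divided by $t$ tends to $\mathbb E|\langle u,v\rangle|/\sqrt{2\pi}$.

The function $v\mapsto\mathbb E|\langle u,v\rangle|$ is therefore the same as for a uniform direction. This function, the cosine transform, determines a symmetric measure on the sphere [25]. So $u$ is uniform.

Now extend the set-up phase by a run on $e_1$ and by $m$ fresh random bits. For input $y$, output $\mathbb 1(h_k(y)=h_k(e_1))$, flipped according to the $k$-th fresh bit. Since the components are independent, this algorithm has exactly the joint distribution of SimHash on rational vectors. It makes at most $3\Lambda$ calls in expectation and no additional calls after set-up. The list in Theorem 2 is rational, so that theorem applies with $3\Lambda$ in place of $\Lambda$. ∎

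## 4 Outlook

We have not optimized the logarithmic factors or measured running times. The exponent of the universe size in Theorem 2 is large, and reducing it would make the lower bound more relevant to small data sets.

LazyStableHash stores its input and has a small failure probability. We leave open the optimal cost of one-pass algorithms with little memory, and of algorithms that never fail. Cross-polytope hashing is another natural case to study.

Theorem 2 concerns the joint distribution of many signatures. It does not restrict methods that only preserve the distribution of individual components, or that are only computationally indistinguishable from dense projections.

## 5 Conclusion

Under ideal hashing and the size conditions of Theorems 1 and 2, a drop-in replacement for a stable-projection signature costs $n+m\kappa(x)$, up to logarithmic factors. For sign signatures, computing the components together saves a polynomial factor for every $\alpha<2$. For SimHash it does so only when the weights are sufficiently uneven. On binary vectors, independent components with exact collision probabilities are therefore polynomially more expensive for the angular similarity than for the Jaccard similarity.
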